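\documentclass{llncs}

\usepackage{latexsym,amssymb}
\usepackage{amsmath}
\usepackage{stmaryrd}

\newcommand{\lra}{\longrightarrow}
\newcommand{\ra}{\rightarrow}
\newcommand{\fa}{\forall}
\newcommand{\ex}{\exists}
\newcommand{\dotfa}{\dot{\fa}}
\newcommand{\dotvee}{\mathbin{\dot{\vee}}}
\newcommand{\dotneg}{\dot{\neg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqE}{=_{\cal E}}
\newcommand{\Null}{\mathit{Null}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Hpm}{HOL^{\pm}}
\newcommand{\Hst}{HOL^{\star}}
\newcommand{\Hte}{HOL^{\downarrow}}

\begin{document}
\title{A Clausal Presentation of Simple Type Theory with Cut Elimination
for All Sequents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\section{Introduction}

In Deduction modulo, a theory is given by rewrite rules, and in
{\em Polarized deduction modulo} \cite{stacs} the two sides of a sequent
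may use different rules. The systems best suited to resolution are the
{\em clausal} ones, whose rules keep propositions in clausal form.

Dowek \cite{clausal} has turned the presentation $HOL$ of Simple Type
Theory \cite{DHK} into a clausal system $\Hpm$, by introducing Skolem
symbols $H_T$. For the sequents in which these symbols do not occur, he
proves that $\Hpm$ is equivalent to $HOL$ and that cuts can be
eliminated. He also shows that cut elimination fails for some other
sequents.

This note treats all sequents. We prove that every sequent provable in
$\Hpm$ has a proof whose cuts are {\em analytic}: each is on an atom
$\eps(\dotfa_T~t)$, where $H_T(t)$ occurs in the conclusion of the cut
and is an instance of a Skolem term of the sequent to be proved. Dowek's
cut elimination theorem is the case where there is no such term. We also
show that two rewrite rules per sort can do the work of these cuts.
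They give a clausal system $\Hst$ that has the same language and the
same theorems as $\Hpm$, and has cut elimination for all sequents.
Rewriting does not terminate in $\Hst$, but it does in a clausal variant
$\Hte$ with auxiliary predicate symbols, which has cut elimination as
well. These results remain true when $H_T$ is made a choice operator,
except that the cuts are then no longer confined to instances of terms
of the sequent to be proved.

Cut elimination alone is easy to obtain if the rewrite rules may
imitate arbitrary cuts, a phenomenon studied for higher-order axioms in
\cite{BBK}. Burel \cite{Burel11} obtains it for any finite consistent
theory, by making every literal of every clause the head of a rule (see
\cite{Burel14} for a method based on saturation). With the clauses of
$\Hpm$, this recipe produces the rule
$\eps(x) \lra_+ \neg \fa y~(\neg \eps(x \dotvee y) \vee \eps(y))$, which
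imitates a cut on any $\eps(c)$ as soon as the right hand side of the
sequent contains an atom. In contrast, in the theory without choice, our
rules can be erased at no cost from any cut free proof of a sequent of
$HOL$ that uses no Skolem term before introducing it. Our rules do match
every atom, and they do shorten some other proofs, but we prove that
any consistent clausal extension of $\Hpm$ with cut elimination has both
defects.

For extensional type theory with choice, Mints \cite{Mints} and Backes
and Brown \cite{BB} have given cut free calculi with a special inference
rule that splits cases on a choice term of the goal. Our analytic cut
adapts their idea to theories without extensionality. Our models are
variants of those of Takahashi, Prawitz and Andrews
\cite{Takahashi,Prawitz,Andrews}. The main new point is a way to make a
rewrite rule test whether a term occurs in an atom, although matching
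modulo the equation $(K~x~y) = x$ cannot do so.

\section{Polarized deduction modulo and Simple Type Theory}

We recall the definitions of \cite{clausal}.

\begin{definition}[Polarized rewrite system]
A {\em polarized rewrite system} consists of a set ${\cal E}$ of
equations, generating a congruence $\eqE$ on terms, of {\em negative}
rules $P \lra_- A$ and of {\em positive} rules $P \lra_+ A$, where $P$
is atomic. The relations $\lra_-$ and $\lra_+$ are closed under
substitutions and contexts, the sign being reversed under a negation
and on the left of an implication. Both can also replace an argument of
an atom with an ${\cal E}$-equal term. A rule {\em applies} to an atom
if, up to $\eqE$, this atom is an instance of its left hand side.

A {\em clause} is $\bot$ or a disjunction of literals preceded by
universal quantifiers. The system is {\em clausal} if $A$ is a clause in
each negative rule and the negation of a clause in each positive rule.
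\end{definition}

Proofs are those of \cite[Fig.~1]{clausal}. This is classical sequent
calculus, with weakening, contraction and cut, where the left hand side
of a sequent is rewritten with $\lra_-^*$ and the right hand side with
$\lra_+^*$. The axiom rule proves $A \vdash B$ when $A$ and $B$ rewrite
to a common atom. Read from conclusion to premises, a contraction
replaces a proposition with two of its reducts, and a cut introduces a
negative and a positive reduct of some proposition. The principal
proposition of a logical rule need only rewrite to a proposition of the
expected form, and in the rules $\fa$-left and $\ex$-right the instance
may be rewritten further.

Thanks to contraction, we can always add to a sequent a reduct of one of
its members, and keep the principal proposition of a rule in the
premises. The {\em length} of a proof is its number of logical
inferences. Substituting terms for free variables preserves cut free
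proofs and their length.

A {\em model} of a system is a many-sorted structure in which the
equations hold as identities, $P \Rightarrow A$ is valid for each
negative rule, and $A \Rightarrow P$ is valid for each positive rule. By
\cite[Proposition~7]{clausal}, a sequent is provable modulo the system
exactly when it follows from these axioms in predicate logic with
equality, that is, when it is valid in all models.

\begin{definition}[The theories $HOL$ and $\Hpm$]
The sorts are the simple types over $\iota$ and $o$. The language of
$HOL$ has application symbols, the typed combinators $K$ and $S$, the
constants $\dotvee : o \ra o \ra o$, $\dotneg : o \ra o$,
$\dotfa_T : (T \ra o) \ra o$, $0 : \iota$,
$\Succ, \Pred : \iota \ra \iota$, $\Null : \iota \ra o$, and a
predicate symbol $\eps$ on the sort $o$. Its equations are
$$(K~x~y) = x \qquad (S~x~y~z) = (x~z~(y~z)) \qquad
(\Pred~(\Succ~x)) = x$$
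Its rules, with both signs, rewrite $\eps(x \dotvee y)$ to
$\eps(x) \vee \eps(y)$, $\eps(\dotneg~x)$ to $\neg \eps(x)$,
$\eps(\dotfa_T~x)$ to $\fa y~\eps(x~y)$, $\eps(\Null~(\Succ~x))$ to
$\bot$, and $\eps(\Null~0)$ to $\top$.

The theory $\Hpm$ has, in addition, a function symbol $H_T$ of rank
$\langle T \ra o, T \rangle$ for each sort $T$. It has the same
equations and the rules
$$\begin{array}{rcl@{\qquad}rcl}
\eps(x \dotvee y) &\lra_-& \eps(x) \vee \eps(y) &
\eps(x \dotvee y) &\lra_+& \neg\neg \eps(x)\\
&&& \eps(x \dotvee y) &\lra_+& \neg\neg \eps(y)\\
\eps(\dotneg~x) &\lra_-& \neg \eps(x) &
\eps(\dotneg~x) &\lra_+& \neg \eps(x)\\
\eps(\dotfa_T~x) &\lra_-& \fa y~\eps(x~y) &
\eps(\dotfa_T~x) &\lra_+& \neg\neg \eps(x~H_T(x))\\
\eps(\Null~(\Succ~x)) &\lra_-& \bot &
\eps(\Null~0) &\lra_+& \neg \bot
\end{array}$$
\end{definition}

We omit the index $T$ and call $H(t)$ a {\em Skolem term}. An occurrence
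of a Skolem term is {\em outermost} if it is not inside another one.

We also consider the theory {\em with choice}, where $H_T$ is a constant
of sort $(T \ra o) \ra T$ and $H(t)$ stands for the application $(H~t)$.
This theory proves the axiom of choice, so it is not conservative over
$HOL$ (see \cite{skolem}). Statements concern the theory without choice
unless we say otherwise. In both cases, the models of $\Hpm$ are the
models of $HOL$ with an interpretation of $H$ that validates
\begin{equation}\label{sk}
\eps(x~H(x)) \Rightarrow \eps(x~y)
\end{equation}

Oriented from left to right, the three equations form an orthogonal
system. It terminates, since replacing $\Pred$ and $\Succ$ with
$I = (S~K~K)$ maps it into typed combinatory logic. Hence two terms are
${\cal E}$-equal exactly when they have the same normal form. Without
choice, each outermost Skolem subterm of the normal form of a term $a$
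is a reduct of an outermost Skolem subterm of $a$, because the equations
do not mention $H$. If the variable $w$ does not occur in a Skolem
subterm of $a$, the usual abstraction algorithm gives a term
$\lambda w.a$ such that $((\lambda w.a)~u) \eqE (u/w)a$ for all $u$.

\section{Necessary conditions}

We begin with two consequences of cut elimination, which show what kind
of system to look for. We say that a system {\em extends} another if it
contains its language and its equations, and proves all the sequents it
proves. It may have other sorts, symbols and equations, and its rules
may be entirely different.

\begin{proposition}[Rewriting a variable]\label{flexible}
Let ${\cal R}$ be a consistent clausal system that extends $HOL$ and has
cut elimination. Then some rule of ${\cal R}$ applies to $\eps(p)$,
where $p$ is a variable, and hence to every atom $\eps(a)$.
\end{proposition}

\begin{proof}
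Let $x$ be a variable of sort $\iota \ra o$. The sequent
$\fa y~\eps(x~y) \vdash \eps(\dotfa~x)$ is provable. As ${\cal R}$ is
clausal, its axioms are equivalent to universal ones. By Herbrand's
theorem, there are terms $s_1, \ldots, s_n$ such that
$\eps(x~s_1), \ldots, \eps(x~s_n) \vdash \eps(\dotfa~x)$ is provable.
So, for a fresh variable $y$, the sequent
$$\eps(x~s_1), \ldots, \eps(x~s_n) \vdash \eps(x~y)$$
is provable and has a cut free proof.

Suppose that no rule applies to $\eps(p)$. Substituting $(K~p)$ for $x$
turns each atom of this sequent into $\eps(p)$, up to $\eqE$, so no rule
applies to these atoms either. The proof then consists of structural
rules and an axiom, and $(x~s_i) \eqE (x~y)$ for some $i$. Substitute
$\Null$ for $x$, and either $0$ or $(\Succ~0)$ for $y$. As $y$ does not
occur in $s_i$, we get $(\Null~0) \eqE (\Null~(\Succ~0))$, and
${\cal R}$ is inconsistent. \qed
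\end{proof}

For the second condition, let $q$ be a variable of sort $\iota \ra o$
and write $a^r b$ for $(a~(a \ldots (a~b) \ldots))$ with $r$ copies of
$a$. Let $N$ be the tautology
$\fa n~(\eps(\Null~n) \Rightarrow \eps(\Null~n))$, let $\Theta$ consist
of $\eps(q~0)$ and $\fa n~(\eps(q~n) \Rightarrow \eps(q~(\Succ~n)))$,
and let $\Sigma_r$ be the sequent
$$N, \Theta \vdash \eps(q~(\Succ^r 0))$$
It contains no Skolem symbol. Put $2_0(k) = k$ and
$2_{m+1}(k) = 2^{2_m(k)}$. The next proof uses the iterated combinators
of Statman \cite{Statman}. It is related to a speed-up found by Baaz and
Loli\'c for the epsilon calculus \cite{BL}.

\begin{proposition}[Speed-up]\label{speedup}
Every cut free proof of $\Sigma_r$ in $\Hpm$ has length at least $r$.
If ${\cal R}$ extends $\Hpm$ and has cut elimination, then for each
$m \geq 1$ there is a constant $c_m$ such that, for all $k$, the sequent
$\Sigma_{2_m(k)}$ has a cut free proof modulo ${\cal R}$ of length at
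most $c_m (k+1)$.
\end{proposition}

\begin{proof}
In a cut free proof of $\Sigma_r$ in $\Hpm$ of length less than $r$,
there is an $i < r$ such that no $\fa$-left inference uses a term
${\cal E}$-equal to $\Succ^i 0$. Declare $\eps(q~u)$ true exactly when
$u \eqE \Succ^j 0$ for some $j \leq i$, $\eps(\Null~u)$ true exactly
when $u \eqE 0$, and the two universal hypotheses true. With the truth
tables, this gives a value to each proposition of the proof, and
rewriting preserves this value. The axioms are true and each inference
of the proof preserves truth, but $\Sigma_r$ is false, a contradiction.

For the second claim, let $p$ be a variable and $t$ a term of $HOL$
such that $HOL$ proves
$\eps(t~n) \Leftrightarrow (\eps(\Null~n) \Leftrightarrow \neg\eps(p))$.
Whatever the value of $p$, one of $\eps(t~0)$ and $\eps(t~(\Succ~0))$ is
false. By (\ref{sk}), $\eps(t~H(t))$ is false. Hence, if we write $[c]$
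for $(c/p)\eps(\Null~H(t))$, the theory $\Hpm$ proves
$[c] \Leftrightarrow \eps(c)$. In the presence of $N$, a cut on $[c]$
can be replaced with a contraction, a $\fa$-left and a
$\Rightarrow$-left inference.

Let $T_0 = \iota$ and $T_{j+1} = T_j \ra T_j$. Define terms $P_j$ of
sort $T_j \ra o$ by $P_0 = q$ and
$$P_{j+1} = \lambda g.(\dotfa~\lambda x.((\dotneg~(P_j~x)) \dotvee
(P_j~(g~x))))$$
and terms $D_j$ of sort $T_j$ by $D_0 = 0$, $D_1 = \Succ$, and
$D_j = \lambda g.\lambda x.(g~(g~x))$ for $j \geq 2$. The proposition
$\eps(P_j~D_j)$ follows from $\Theta$ for $j \leq 1$ and is provable for
$j \geq 2$. So, for a variable $g$ of sort $T_m$, the three sequents
$$\Theta \vdash [P_m~D_m] \qquad\qquad
[P_m~g] \vdash [P_m~(D_{m+1}~g)]$$
$$\Theta, [P_m~g] \vdash \eps(q~(g~D_{m-1} \ldots D_0))$$
are provable. Fix a cut free proof of each modulo ${\cal R}$. Put
$g_i = D_{m+1}^i D_m$. Take the first proof, the instances of the second
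at $g_0, \ldots, g_{k-1}$, and the instance of the third at $g_k$. Join
them with $k+1$ cuts on the atoms $[P_m~g_i]$ and remove these cuts
using $N$. Since $((D_j^i a)~b) \eqE a^{2^i} b$ for $j \geq 2$, we have
$(g_k~D_{m-1} \ldots D_0) \eqE \Succ^{2_m(k)} 0$. We thus obtain a cut
free proof of $\Sigma_{2_m(k)}$ of length linear in $k+1$. \qed
\end{proof}

\section{Two more rules}

\begin{definition}[The theory $\Hst$]
For $x$ and $z$ of sort $T \ra o$, consider the clauses
\begin{align*}
C^-(z,x) &= \fa y~(\eps(z~y) \vee \eps(x~y) \vee \neg \eps(x~H(x)))\\
C^+(z,x) &= \fa y~(\neg \eps(z~y) \vee \eps(x~y) \vee \neg \eps(x~H(x)))
\end{align*}
The theory $\Hst$, with or without choice, is obtained by adding to
$\Hpm$, for each sort $T$, the rules
$$\eps(z~H(x)) \lra_- C^-(z,x) \qquad\qquad
\eps(z~H(x)) \lra_+ \neg C^+(z,x)$$
\end{definition}

This system is clausal. Both clauses follow from (\ref{sk}), so $\Hst$
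and $\Hpm$ have the same models. Dowek's counterexample
$\eps(x~H(x)) \vdash \fa y~\eps(x~y)$ now has a cut free proof: apply
$\fa$-right, rewrite the hypothesis to $C^-(x,x)$, and instantiate it
with the eigenvariable.

The first literal of each clause is logically superfluous, and it serves
as a test. As any term $a$ of sort $o$ is ${\cal E}$-equal to
$(K~a~H(t))$, the rules apply to any atom, with any $t$. But, as we now
show, if $H(t)$ does not occur in the normal form of the atom, the first
literal gives this atom back, and nothing is gained.

\begin{definition}[Visible]
A Skolem term is {\em visible} in $\eps(a)$ if its normal form occurs in
the normal form of $a$. In the theory without choice, we require this
occurrence to be outermost.
\end{definition}

\begin{proposition}\label{visible}
With or without choice, if $H(t)$ is not visible in $\eps(z~H(t))$, then
$(z~u) \eqE (z~H(t))$ for every term $u$.
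\end{proposition}

\begin{proof}
Let $w$ be a fresh variable, $c$ the normal form of $(z~w)$, and $h$
that of $H(t)$. The head symbol of $h$ is $H$, which is in no equation,
so $(h/w)c$ is normal. It is the normal form of $(z~H(t))$. Without
choice, $w$ is in no Skolem subterm of $c$, because it is in none of
$(z~w)$. So, in both cases, an occurrence of $w$ in $c$ would make
$H(t)$ visible. Hence there is none, and $(z~u) \eqE c$ for all $u$.
\qed
\end{proof}

In the same way, the third literal makes the new rules useless when
$\eps(t~H(t))$ is already on the right hand side of the sequent. This is
the case when $H(t)$ comes from the positive rule of $\dotfa$.

\begin{definition}[Regular proof]
A cut free proof is {\em regular} if
\begin{itemize}
\item its eigenvariables are distinct and each occurs only above its
inference,
\item whenever $H(t)$ is an outermost Skolem subterm of the term used in
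a $\fa$-left or $\ex$-right inference, the atom $\eps(t~H(t))$ is, up to
$\eqE$, a member of the right hand side of the conclusion of this
inference or of a sequent below it.
\end{itemize}
\end{definition}

Dowek's translation of the cut free proofs of $HOL$
\cite[Proposition~10]{clausal} yields regular proofs, when the
eigenvariables are chosen fresh, since it introduces $H(t)$ only by a
substitution above $\eps(t~H(t))$.

\begin{proposition}[Erasure]\label{erasure}
In the theory without choice, if a sequent of the language of $HOL$ has
a regular proof of length $n$ in $\Hst$, then it has a cut free proof of
length at most $n$ in $\Hpm$.
\end{proposition}

\begin{proof}
Given a sequent $\Sigma$, we define inductively the propositions it
{\em covers} on each side. The reducts in $\Hst$ of the members of one
side are covered {\em directly} on this side. The following are covered
{\em indirectly}: $\neg B$ on one side, if $B$ is covered on the other;
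$B \vee C$ on the left, if $B$ or $C$ is covered on the left; $\fa y~B$
on the left, if all its instances are covered on the left. Each kind of
covering is preserved by rewriting, with the sign of the side, and by
enlarging $\Sigma$. No rule has an atomic right hand side, so a covered
atom is, up to $\eqE$, a member of the corresponding side of $\Sigma$.

Call $\Sigma$ {\em settled} if, for each of its outermost Skolem
subterms $H(t)$, the term $t$ contains no bound variable and
$\neg \eps(t~H(t))$ is covered on the left. We prove the following by
induction on the subproofs $\pi$ of the given proof. {\em If $\Sigma$ is
settled, contains no eigenvariable of $\pi$, and covers the members of
the conclusion of $\pi$ and of all sequents below, then $\Sigma$ has a
cut free proof in $\Hpm$ that is no longer than $\pi$.} The proposition
is the case where $\pi$ is the whole proof and $\Sigma$ its conclusion.

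If $\pi$ is an axiom, some atom is covered on both sides, and $\Sigma$
follows from an axiom by weakening. If $\pi$ ends with a structural
rule, the premise is covered and we use the induction hypothesis.
Otherwise, it ends with a logical rule, which decomposes a reduct $A$ of
its principal proposition, and $A$ is covered. If it is covered
indirectly, then $\Sigma$ covers one of the premises, and we use the
induction hypothesis again. If not, there is a rewriting sequence from a
member $A_0$ of $\Sigma$ to $A$. Let $A_1$ be the first non atomic
proposition in this sequence.

Suppose that $A_1$ is produced by a new rule. Then $A_0$ is
$\eps(z~H(t))$ up to $\eqE$, and $A_1$ is $C^-(z,t)$ or
$\neg C^+(z,t)$. If $H(t)$ is not visible in $A_0$, the first literal of
each instance of the clause is covered on the left, by Proposition
\ref{visible}. If it is visible, the third literal is covered on the
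left, because $\Sigma$ is settled. So $A_1$ and $A$ are covered
indirectly, a case already treated.

Thus $A_1$ is $A_0$, or is produced by a rule of $\Hpm$, which we may
apply to the normal form of $A_0$. It has the same main connective as
$A$, and its components rewrite to those of $A$. We apply to $A_0$ in
$\Sigma$ the last rule of $\pi$, with the same term or eigenvariable,
decomposing $A_1$ and keeping $A_0$. Each premise obtained covers the
corresponding premise in $\pi$ and contains no eigenvariable of its
proof. It is also settled. Indeed, an outermost Skolem subterm $H(t)$ of
this premise that is not a reduct of one of $\Sigma$ has two possible
origins. It may come from the term used in a $\fa$-left or $\ex$-right
rule, and then $\eps(t~H(t))$ is covered on the right, by regularity. Or
it may be created by the positive rule of $\dotfa$, and then
$\neg \eps(t~H(t))$ is on the left of the premise. We conclude by the
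induction hypothesis. \qed
\end{proof}

As its rules apply to every atom, $\Hst$ does not terminate. This can be
repaired by delaying the new clauses until a quantifier has been
instantiated.

\begin{definition}[The theory $\Hte$]
The theory $\Hte$, with or without choice, is obtained by adding to
$\Hpm$, for each sort $T$, two predicate symbols $G^-$ and $G^+$ of rank
$\langle \iota, T \ra o, T \ra o \rangle$ and the rules
$$\begin{array}{rcl@{\qquad}rcl}
\eps(z~H(x)) &\lra_-& \fa n~G^-(n,z,x) &
\eps(z~H(x)) &\lra_+& \neg \fa n~G^+(n,z,x)\\
G^-(0,z,x) &\lra_-& C^-(z,x) & G^-(n,z,x) &\lra_+& \neg \bot\\
G^+(0,z,x) &\lra_-& C^+(z,x) & G^+(n,z,x) &\lra_+& \neg \bot
\end{array}$$
\end{definition}

This system is clausal too. Its models are those of $\Hpm$, with $G^-$
and $G^+$ always true.

\begin{proposition}[Termination]
In $\Hte$, with or without choice, a rewriting sequence contains only
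finitely many non equational steps, and the relations $\lra_-^*$ and
$\lra_+^*$ are decidable.
\end{proposition}

\begin{proof}
We translate terms to the simply typed $\lambda$-calculus, with a new
constant $c_T$ in each type. The combinators $K$ and $S$ have their
usual translation, $\Succ$ and $\Pred$ become the identity, each
variable of sort $T$ becomes $c_T$, the symbol $H_T$ becomes
$\lambda f.c_T$, and $\dotfa_T$ becomes $\lambda f.(\dotneg~(f~c_T))$.
The other constants are kept. The {\em weight} of $\eps(a)$ is the size
of the $\beta$-normal form of the translation of $a$. It is invariant
under $\eqE$, and each rule of $\Hpm$ replaces an atom with atoms of
smaller weight.

The two rules of the first line produce an atom that is {\em frozen}:
only negative rules are allowed at its position, and none applies, since
its first argument is a bound variable. Order the atoms $\eps(a)$ by
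weight, and put the frozen atoms below them and the other atoms of $G^-$
and $G^+$ above them. Each non equational step decreases the multiset of
atoms, which proves termination.

In a sequence from $A$ to $B$, each frozen atom remains in $B$, up to
$\eqE$. So, up to $\eqE$ and renaming, the rules of the first line need
only be tried with finitely many instances, which are read in $B$. The
other rules have finitely many instances on a given atom, which are read
in its normal form. The search tree is thus finitely branching and well
founded, hence finite. \qed
\end{proof}

\section{Models}

In this section, we work with or without choice, and we identify
${\cal E}$-equal terms. We start from Sch\"utte's notion of a
semi-valuation \cite{Schutte}.

\begin{definition}[Semi-valuation]
A {\em semi-valuation} is a pair $\langle L, R \rangle$ of disjoint sets
of terms of sort $o$ such that
\begin{itemize}
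\item if $(a \dotvee b) \in L$ then $a \in L$ or $b \in L$, and if
$(a \dotvee b) \in R$ then $a, b \in R$,
\item if $(\dotneg~a) \in L$ then $a \in R$, and if $(\dotneg~a) \in R$
then $a \in L$,
\item if $(\dotfa~t) \in L$ then $(t~u) \in L$ for all $u$, and if
$(\dotfa~t) \in R$ then $(t~H(t)) \in R$,
\item $(\Null~(\Succ~a)) \notin L$ for all $a$, and
$(\Null~0) \notin R$.
\end{itemize}
\end{definition}

\begin{definition}[Stability]
Given a semi-valuation and terms $a$ and $b$ of sort $T$, we write
$a \preceq b$ if, for every term $z$ of sort $T \ra o$, $(z~a) \in L$
implies $(z~b) \in L$, and $(z~a) \in R$ implies $(z~b) \in R$.

The semi-valuation is {\em stable} at a term $t$ of sort $T \ra o$ if,
for every $u$ of sort $T$,
$$(t~H(t)) \in R \quad \mbox{or} \quad (t~u) \in L \quad \mbox{or}
\quad H(t) \preceq u$$
\end{definition}

Stability says that either $H(t)$ is already a counterexample to $t$, or
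any possible counterexample can take its place.

The relation $\preceq$ is a preorder. Taking $z = I$, we see that $L$
and $R$ are upward closed. Using $\lambda w.(z~(w~b))$ and
$\lambda w.(z~(a'~w))$, for a fresh $w$, we see that $a \preceq a'$ and
$b \preceq b'$ imply $(a~b) \preceq (a'~b')$. This argument is not
available for the function symbol $H$, under which one cannot abstract.
This is the reason for the last step of the construction below.

\begin{proposition}[Model existence]\label{model}
Let $\langle L, R \rangle$ be a semi-valuation. With choice, assume that
it is stable at every term of every sort $T \ra o$. There exist a model
${\cal N}$ of $\Hpm$ and a sort preserving surjection $\ell$ from
${\cal N}$ to the terms such that
\begin{enumerate}
\item $\ell$ commutes with application and with the constants,
\item $\ell(H(e)) = H(\ell(e))$ whenever the semi-valuation is stable at
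$\ell(e)$,
\item $\eps(e)$ is true if $\ell(e) \in L$, and false if
$\ell(e) \in R$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\em Labelled values.} By induction on $T$, we define a set $M_T$, each
element $d$ of which has a {\em label} $|d|$ that is a term of sort $T$.
The label of a pair is its first component.
\begin{itemize}
\item $M_\iota$ is the set of terms of sort $\iota$, and $|a| = a$.
\item $M_o$ is the set of pairs $\langle a, v \rangle$, where
$v \in \{0,1\}$, $v = 1$ if $a \in L$, and $v = 0$ if $a \in R$. We
write $v(d)$ for the second component of $d$.
\item $M_{T \ra U}$ is the set of pairs $\langle a, f \rangle$, where
$f$ is a function from $M_T$ to $M_U$ such that
$(a~|e|) \preceq |f(e)|$ for all $e$. We write
$\langle a, f \rangle \cdot e$ for $f(e)$.
\end{itemize}
Thus, where the usual construction has an equality, we only have
\begin{equation}\label{lax}
(|d|~|e|) \preceq |d \cdot e|
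\end{equation}
Every term $a$ is the label of some element $a^\circ$. At the sort $o$,
this holds because $L$ and $R$ are disjoint. At a function sort, we take
$a^\circ = \langle a, e \mapsto (a~|e|)^\circ \rangle$.

\smallskip\noindent
{\em Constants.} To define an element $\hat{c}$ with label $c$, it
suffices to give the elements $\hat{c} \cdot d_1 \cdots d_k$, for some
$k$, and to check that their labels are above $(c~|d_1| \ldots |d_k|)$
for $\preceq$. The partial applications are then given the labels
$(c~|d_1| \ldots |d_i|)$. We put $\hat{0} = 0$ and
\begin{gather*}
\hat{K} \cdot d \cdot e = d \qquad
\hat{S} \cdot d \cdot e \cdot g = (d \cdot g) \cdot (e \cdot g)\\
\widehat{\Succ} \cdot a = (\Succ~a) \qquad
\widehat{\Pred} \cdot a = (\Pred~a) \qquad
\widehat{\Null} \cdot a = \langle (\Null~a), v_a \rangle\\
\hat{\vee} \cdot d \cdot e =
\langle |d| \dotvee |e|, \max(v(d),v(e)) \rangle \qquad
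\hat{\neg} \cdot d = \langle (\dotneg~|d|), 1 - v(d) \rangle\\
\hat{\fa} \cdot d =
\langle (\dotfa~|d|), \min\nolimits_e v(d \cdot e) \rangle
\end{gather*}
where $v_a = 1$ exactly when $a = 0$ or $(\Null~a) \in L$. The condition
on labels is an equality, except for $S$, where (\ref{lax}) gives
$$(|d|~|g|~(|e|~|g|)) \preceq (|d \cdot g|~|e \cdot g|) \preceq
|(d \cdot g) \cdot (e \cdot g)|$$
The pairs given for $\Null$, $\dotvee$ and $\dotneg$ are in $M_o$ by
the definition of a semi-valuation. Consider the one given for $\dotfa$.
If $(\dotfa~|d|) \in L$, then for every $e$ we have $(|d|~|e|) \in L$,
hence $|d \cdot e| \in L$ and $v(d \cdot e) = 1$. If
$(\dotfa~|d|) \in R$, then for $e = H(|d|)^\circ$ we have
$(|d|~|e|) \in R$, hence $v(d \cdot e) = 0$. So this pair is in $M_o$
too. Note also that $v_{(\Succ~a)} = 0$, as $(\Succ~a)$ and $0$ have
different normal forms.

\smallskip\noindent
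{\em Witnesses.} Call $e$ a {\em counterexample} to $d \in M_{T \ra o}$
if $v(d \cdot e) = 0$. For a term $t \preceq |d|$, we define
$\omega(t,d) \in M_T$ as follows. If $(t~H(t)) \in R$, or if $d$ has no
counterexample, then $\omega(t,d) = H(t)^\circ$. Otherwise,
$\omega(t,d)$ is any counterexample to $d$. This element $e$ has two
properties.

(a) If $d$ has a counterexample, then $e$ is one. Indeed, when
$(t~H(t)) \in R$ we have
$(t~H(t)) \preceq (|d|~|e|) \preceq |d \cdot e|$, so
$|d \cdot e| \in R$.

(b) If the semi-valuation is stable at $t$, then $H(t) \preceq |e|$.
This is clear in the first case of the definition. In the second,
$(t~H(t)) \notin R$. Moreover $(t~|e|) \preceq |d \cdot e|$ and
$|d \cdot e| \notin L$, so $(t~|e|) \notin L$. Stability gives the
result.

With choice, (b) allows us to define $\hat{H}$ by
$\hat{H} \cdot d = \omega(|d|,d)$.

\smallskip\noindent
{\em The model.} The domain of ${\cal N}$ at the sort $T$ is the set of
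pairs $(a,d)$, where $a$ is a term, $d \in M_T$ and $a \preceq |d|$. We
put $\ell(a,d) = a$. Both projections are onto, as the pairs
$(a,a^\circ)$ and $(|d|,d)$ show. Application is defined componentwise,
which is possible by (\ref{lax}). A constant $c$ denotes $(c,\hat{c})$,
and $\eps$ holds of $(a,d)$ when $v(d) = 1$. Without choice, the
function symbol $H$ is interpreted by
$$H(t,d) = \begin{cases}
(H(t), \omega(t,d)) & \mbox{if the semi-valuation is stable at $t$}\\
(|\omega(t,d)|, \omega(t,d)) & \mbox{otherwise}
\end{cases}$$
This pair is in the domain by (b).

The equations hold in each component. The rules of $HOL$ are valid,
because truth depends only on second components and the second
projection is onto. Proposition (\ref{sk}) is valid by (a). So
${\cal N}$ is a model of $\Hpm$. Properties 1 and 2 hold by
construction, and Property 3 holds because $L$ and $R$ are upward
closed. \qed
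\end{proof}

\section{Cut elimination}

We assume that no variable is both free and bound in the sequent
$\Sigma$ to be proved.

\begin{definition}[Analytic proof]
Without choice, ${\cal J}(\Sigma)$ is the set of terms ${\cal E}$-equal
to some $\sigma s$, where $H(s)$ is a subterm of $\Sigma$ and the
substitution $\sigma$ acts only on variables bound in $\Sigma$. With
choice, ${\cal J}(\Sigma)$ is the set of all terms of the sorts
$T \ra o$.

A proof of $\Sigma$ in $\Hpm$ is {\em analytic} if each of its cuts has
the form
$$\frac{\Gamma, \eps(\dotfa~t) \vdash \Delta \qquad
\Gamma \vdash \eps(\dotfa~t), \Delta}{\Gamma \vdash \Delta}$$
where $t \in {\cal J}(\Sigma)$ and $H(t)$ is visible in an atomic member
of $\Gamma$ or $\Delta$.
\end{definition}

\begin{proposition}[Completeness]\label{complete}
With or without choice,
\begin{enumerate}
\item a sequent valid in all models of $\Hpm$ has an analytic proof in
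$\Hpm$,
\item a sequent valid in all models of $\Hst$ has a cut free proof in
$\Hst$,
\item a sequent valid in all models of $\Hte$ has a cut free proof in
$\Hte$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix one of the three cases and a sequent $\Sigma$ of the corresponding
language. Call a sequent {\em open} if it has no proof of the required
kind, analytic cuts being always taken with respect to
${\cal J}(\Sigma)$. We assume that $\Sigma$ is open and build a
countermodel.

\smallskip\noindent
{\em Saturation.} Consider the following steps, read from conclusion to
premises, in which all the members of the conclusion are kept:
\begin{itemize}
\item applying a logical rule to a given non atomic member, without
rewriting, with a given term for $\fa$-left and $\ex$-right, and with a
fresh variable for $\fa$-right and $\ex$-left,
\item adding, by contraction, the result of a given instance of a
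rewrite rule that applies to a given atomic member and has the sign of
its side,
\item in the first case, performing a given analytic cut.
\end{itemize}
If the conclusion of a step is open, so is one of its premises. There
are countably many steps, and a step that applies to a sequent applies
to every larger one. We go through a list in which each step appears
infinitely often. Starting from $\Sigma$, we move to an open premise
each time the current step applies. Let
$\Gamma_\infty \vdash \Delta_\infty$ be the union of the open sequents
obtained. For each step that applies to it, it contains the propositions
added by one of the premises. In particular,
$\bot \notin \Gamma_\infty$ and $\top, \neg\bot \notin \Delta_\infty$.
In the third case, it follows that $\Delta_\infty$ has no atom of $G^-$
or $G^+$ as a member.

Let $L$ and $R$ be the sets of terms $a$, up to $\eqE$, such that
$\eps(a)$ is in $\Gamma_\infty$ and in $\Delta_\infty$ respectively.
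They are disjoint, since otherwise one of our sequents would follow from
an axiom by weakening. By saturation under the rules of $\Hpm$, they
form a semi-valuation.

\smallskip\noindent
{\em Stability.} We show that it is stable at each
$t \in {\cal J}(\Sigma)$. Assume $(t~H(t)) \notin R$ and
$(t~u) \notin L$, and let $(z~H(t))$ be in $L$ or in $R$. We must show
that $(z~u)$ is in the same set.

In the first case, $(\dotfa~t)$ is neither in $L$ nor in $R$, by our two
assumptions. So the cut on $\eps(\dotfa~t)$ never applies, and $H(t)$ is
not visible in $\eps(z~H(t))$. By Proposition \ref{visible},
$(z~u) \eqE (z~H(t))$.

In the other two cases, if $(z~H(t)) \in L$ then
$C^-(z,t) \in \Gamma_\infty$, and if $(z~H(t)) \in R$ then
$C^+(z,t) \in \Gamma_\infty$. In the third case, this uses the instance
$0$ of the variable $n$. One of the three literals of the instance of
this clause at $u$ is then in $\Gamma_\infty$. Our assumptions exclude
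the last two. So it is the first, and $(z~u)$ is in the required set.

\smallskip\noindent
{\em Countermodel.} Let ${\cal N}$ and $\ell$ be given by Proposition
\ref{model}. With $G^-$ and $G^+$ always true, ${\cal N}$ is a model of
all three theories. Say that a substitution $\sigma$ and a valuation
$\phi$ {\em match} if $\sigma$ acts only on variables bound in $\Sigma$
and $\ell(\phi(x)) = \sigma x$ for every variable $x$. In this case,
$$\ell(\llbracket a \rrbracket_\phi) = \sigma a$$
for every subterm $a$ of $\Sigma$. This is proved by induction on $a$.
For $a = H(s)$, we use the stability at $\sigma s \in {\cal J}(\Sigma)$.

We now show, by induction on the subformulae $A$ of $\Sigma$, that for
matching $\sigma$ and $\phi$, $A$ is true under $\phi$ if
$\sigma A \in \Gamma_\infty$, and false if $\sigma A \in \Delta_\infty$.
For $A = \eps(a)$, this is Property 3 of Proposition \ref{model}. The
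atoms of $G^-$ and $G^+$ are true and are not in $\Delta_\infty$. The
connectives are handled by saturation. Let $A = \fa x~B$. If
$\sigma A \in \Gamma_\infty$, then for each element $e$ the pair
$\sigma[x := \ell(e)]$, $\phi[x := e]$ matches, and the corresponding
instance of $B$ is in $\Gamma_\infty$. So $A$ is true. If
$\sigma A \in \Delta_\infty$, then $\sigma[x := y]B \in \Delta_\infty$
for some variable $y$. As $\ell$ is onto, $y = \ell(e)$ for some $e$,
and $B$ is false under $\phi[x := e]$. The case of $\ex$ is symmetric.

Finally, as $\ell$ is onto, some valuation matches the identity
substitution. Under this valuation, $\Sigma$ is false in ${\cal N}$.
\qed
\end{proof}

\begin{proposition}[Cut elimination]\label{main}
With or without choice, the clausal systems $\Hst$ and $\Hte$ have cut
elimination for all the sequents of their languages. Moreover, for any
sequent $\Sigma$ of the language of $\Hpm$, whether or not it contains
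the symbols $H_T$, the following are equivalent:
\begin{enumerate}
\item $\Sigma$ is provable in $\Hpm$,
\item $\Sigma$ has an analytic proof in $\Hpm$,
\item $\Sigma$ is provable without cuts in $\Hst$,
\item $\Sigma$ is provable without cuts in $\Hte$.
\end{enumerate}
\end{proposition}

\begin{proof}
A provable sequent is valid, so the first claim follows from Proposition
\ref{complete}. The three theories have the same models, apart from the
interpretation of $G^-$ and $G^+$. Hence each of the four conditions
implies that $\Sigma$ is valid in these models, and, by Proposition
\ref{complete}, this validity implies each of them. \qed
\end{proof}

Without choice, if $\Sigma$ has $k$ Skolem subterms and they contain no
bound variable, then, up to $\eqE$, an analytic proof uses at most $k$
different cut propositions. For $k = 0$, it is cut free, and we recover
the cut elimination theorem of \cite{clausal}.

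Notice that a new rule of each sign is needed. By (\ref{sk}), the
sequents $\eps(H_o(I)) \vdash$ and $\vdash \eps(H_o(\dotneg))$ are
provable, but no rule of $\Hpm$ applies to their atoms. Notice also
that Proposition \ref{speedup} now applies to $\Hst$. Thus Proposition
\ref{erasure} is false without its regularity hypothesis, even if $n$ is
replaced in its conclusion with an elementary function of $n$, and no
other extension of $\Hpm$ with cut elimination avoids this.

\end{document}
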